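# Pessimism Beyond the Entropic Measure: The Minimax Rate of Risk-Averse Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much logged data a risk-averse agent needs when its state space is large. We treat every risk measure that respects second-order stochastic dominance, is cash-additive, and does not reward randomization. This covers the risk-averse entropic measure, CVaR, optimized certainty equivalents, and all spectral and shortfall measures. The transitions may come from any convex symmetric function class, so linear, kernel and smooth Markov decision processes (MDPs) are included. We prove upper and lower bounds through a single modulus, in which the Hellinger distance sets the number of samples per degree of freedom and the total variation distance sets the resolution at which degrees of freedom are counted. The bounds match, up to $H^2$ and logarithms, for linear MDPs, for Hölder MDPs, and in the worst case over classes of any given dimension profile. The price of risk aversion turns out to depend on the function class. For the entropic measure, the sample complexity scales as $e^{|\beta|H}$ in linear MDPs, but as $e^{(1+p)|\beta|H}$ when the dimension at resolution $\xi$ is $\xi^{-p}$.

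## 1 Introduction

Many applications of reinforcement learning (RL) forbid experimentation because a bad outcome is expensive. For the same reason, they judge a policy by the lower tail of its return. A learner must then estimate rare events from a fixed dataset, usually at states it has never seen.

Zhang et al. (2024) gave the first guarantees for this problem, for the entropic risk measure in linear MDPs. They left open whether their factor $(e^{|\beta|H}-1)/|\beta|$ is necessary, how to go beyond linear features, and how to treat other risk measures. These are parts of one question:

*Given a risk measure and a function class, how much offline data is necessary and sufficient?*

Our answer is a formula. Let $\rho$ be the risk measure, and let $D(\xi)$ be the dimension of the function class at resolution $\xi$. Define

$$
\omega_\rho(n;D):=\sup\Big\{\rho(P)-\rho(Q):\ n\,\mathrm{Hel}^2(P,Q)\le D\big(\mathrm{TV}(P,Q)\big)\Big\},\tag{1}
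$$

where $P$ and $Q$ range over laws of the return. With $K$ trajectories and single-policy concentrability $C^*$, the rate is $\omega_\rho(K/C^*;D)$.

**Contributions.** We give a pessimistic algorithm with suboptimality $\tilde O(H^2)\,\omega_\rho(K/C^*;D)$, where $D$ is the eluder dimension. The bound contains no covering number of the function class and no Lipschitz constant of $\rho$, and it holds at every sample size. Although optimal policies depend on the reward accumulated so far, the data need only cover their state-action pairs. We also prove a lower bound of the same form for each individual risk measure, with a shattering dimension in place of $D$. Finally, we evaluate (1) in examples. One spectral risk measure is as easy as the mean in linear MDPs, yet needs $\epsilon^{-(2+2p)}$ trajectories in smooth MDPs where the mean needs $\epsilon^{-(2+p)}$.

### 1.1 Related Work

The closest work is Zhang et al. (2024). For offline RL, H. Wang et al. (2026) bound the suboptimality under optimized certainty equivalents in terms of the number of states, and Bahrami et al. (2026) treat entropic risk in finite discounted MDPs. Wan et al. (2026) study pessimistic policy learning for general risk functionals. Online results include Fei et al. (2020) and Essakine and Vernade (2026) for entropic risk, K. Wang et al. (2023) for CVaR, and K. Wang et al. (2025) for optimized certainty equivalents. We know of no earlier minimax rate for a general risk measure in offline RL with function approximation.

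From risk-neutral RL we take pessimistic value iteration (Jin et al., 2021), single-policy concentrability (Rashidinejad et al., 2021), and variance weighting with data splitting (Xiong et al., 2023). Our closure assumption follows R. Wang et al. (2020), and Di et al. (2024) use a similar one offline. The eluder dimension and its counting argument are due to Russo and Van Roy (2013).

When $D$ is constant, (1) is the Hellinger modulus of Donoho and Liu (1991). Our basic estimator is the linear estimator of Donoho (1994), combined with medians of blocks (see Lugosi and Mendelson, 2019). Tracking the accumulated reward and optimizing over an auxiliary loss are standard in planning (Bäuerle and Ott, 2011; Bäuerle and Glauner, 2021). Our separation argument follows Dentcheva and Ruszczyński (2003). The axioms we use are studied by Mao and Wang (2020) and Delage et al. (2019).

## 2 Preliminaries

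**Markov Decision Process.** The MDP has horizon $H$, an arbitrary state space $\mathcal S$, a finite action set $\mathcal A$, and a fixed initial state $s_1$. Write $z=(s,a)\in\mathcal Z$ and $(\mathbb P_hy)(z)=\mathbb E[y(s_{h+1})\mid z_h=z]$. The rewards are functions $r_h:\mathcal Z\to[0,R]$, and the return $X^\pi=\sum_hr_h(z_h)$ is at most $R$ under every policy $\pi$. Rewards in $[0,1]$ correspond to $R=H$. Policies may be randomized and history-dependent, and $\nu_h^\pi$ is the law of $z_h$ under $\pi$.

We assume that all suprema and selections below are measurable, as they are for countable $\mathcal S$. The letters $c,C$ denote absolute constants, and $\{x\}_{[u,v]}$ is $x$ clipped to $[u,v]$. We use $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le\mathrm{Hel}^2\le2\,\mathrm{TV}$.

**Risk Measures.** The agent maximizes $\rho(X^\pi)$, where $\rho$ is a real functional of the law of a bounded random variable.

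**Assumption 2.1 (Risk Measure).**

- (R1) If $\mathbb Eu(X)\le\mathbb Eu(Y)$ for all concave nondecreasing $u$, then $\rho(X)\le\rho(Y)$.
- (R2) $\rho(X+x)=\rho(X)+x$ for all $x\in\mathbb R$.
- (R3) $\rho(\lambda P+(1-\lambda)Q)\le\max\{\rho(P),\rho(Q)\}$ for all laws $P,Q$ and $\lambda\in[0,1]$.

Axioms (R1) and (R2) hold for every law-invariant convex risk measure, with the sign chosen so that larger is better. Axiom (R3) is necessary for any learner that returns deterministic policies, since otherwise a coin flip between two arms can beat both. It holds for shortfall measures, whose level sets are convex. It also holds for the following measures, which are convex under mixtures:

- the entropic measure $\beta^{-1}\log\mathbb Ee^{\beta X}$ with $\beta<0$;
- optimized certainty equivalents $\sup_x\{x+\mathbb Eu(X-x)\}$;
- spectral measures, given on $[0,R]$ by $\int_0^R(1-g(F_X(x)))\,dx$ for a concave distortion $g$ of the distribution function $F_X$.

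**Function Approximation.** The learner knows a class $\mathcal F$ of functions from $\mathcal Z$ to $[-1,1]$.

**Assumption 2.2 (Function Class).** The class $\mathcal F$ is convex and $\mathcal F=-\mathcal F$. For all $h$ and $y:\mathcal S\to[0,1]$, we have $\mathbb P_hy\in\mathcal F$. Each $r_h$ is either known or satisfies $r_h/R\in\mathcal F$.

Linear and kernel MDPs are the cases where $\mathcal F$ consists of the functions $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le B$ that are bounded by one.

A sequence $z_1,\dots,z_M$ is *$t$-eluder* if there are $f_i\in\mathcal F$ with $f_i(z_i)>t$ and $\sum_{j<i}f_i(z_j)^2\le t^2$. The *eluder dimension* $D(\xi)$ is the supremum of the lengths of $t$-eluder sequences over $t\ge\xi$, taken to be at least one.

The *shattering dimension* $\underline D(\xi)$ is the supremum of the $M$ for which there are distinct states $x_1,\dots,x_M$ with the following property. For each $\sigma\in\{0,1\}^M$ there is $g_\sigma:\mathcal Z\to[0,1]$ such that

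$$
g_\sigma(x_i,a)=\mathbf 1\{a=\sigma_i\},\qquad b+(b'-b)g_\sigma\in\mathcal F\quad\text{for all }b,b'\in[0,1]\text{ with }|b-b'|\le\xi .
$$

Here $0$ and $1$ denote two of the actions.

**Risk-Averse Offline RL.** For a comparator $\pi^*$, typically an optimal policy, let $\mathrm{SubOpt}(\hat\pi)=\rho(X^{\pi^*})-\rho(X^{\hat\pi})$.

**Assumption 2.3 (Offline Dataset).** The data are $K\ge2$ independent trajectories of a behavior policy $\mu$, and $\nu_h^{\pi^*}\le C^*\nu_h^\mu$ for all $h$.

The learner knows neither $\mu$ nor $C^*$. Throughout, $n=K/C^*$ and $\iota=\log(2HK|\mathcal A|/\delta)$.

## 3 Suboptimality Analysis of Risk-Averse RL

This section reduces a general risk measure to expected losses. A *profile* is a nonincreasing function $D:(0,\infty)\to[1,\infty]$. Two laws on $[0,R]$ are *close* if they are equal or satisfy the constraint in (1). The first lemma shows that the modulus is stable under rescaling.

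**Lemma 3.1.** Let $D$ be a profile, $\xi>0$ and $\lambda\ge1$. If two laws on $[0,R]$ satisfy $\mathrm{TV}(P,Q)\le\lambda\xi$ and $n\,\mathrm{Hel}^2(P,Q)\le\lambda^2D(\xi)$, then $\rho(P)-\rho(Q)\le3\lambda\,\omega_\rho(n;D)$.

**Losses and Tail Errors.** Let $m=HK$, $I=\lceil\log_2K\rceil$ and $\mathbb G=\{0,R/m,\dots,R\}$. Let $\mathcal L$ be the set of all nonincreasing functions $\ell:\mathbb G\to[2^{-I},1]$. For the eluder dimension $D$, a parameter $k\ge2$ and $q\ge0$, define

$$
\mathsf e(q)=\inf\Big\{x>0:\ k^2D(x/k)\le\frac{nx^2}{q+x}\Big\},\qquad
\mathrm{Err}(P,\ell)=\int_0^1\mathsf e\big(P(\ell>t)\big)\,dt .
$$

One should read $\mathsf e(q)$ as the accuracy to which an event of probability $q$ can be estimated. If $D\equiv d$, it is of order $k\sqrt{qd/n}+k^2d/n$.

**Lemma 3.2.** For every law $P$ on $\mathbb G$ there is $\ell\in\mathcal L$ such that, for all laws $Q'$ on $\mathbb G$,

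$$
\mathbb E_{Q'}\ell\le\mathbb E_P\ell+\mathrm{Err}(P,\ell)\quad\Longrightarrow\quad\rho(Q')\ge\rho(P)-CIk\,\omega_\rho(n;D).
$$

This loss depends on the unknown law $P$. The algorithm must therefore produce upper bounds that are valid for all losses at once, and accurate to $\mathrm{Err}(P,\ell)$ for the relevant one.

## 4 Algorithm

### 4.1 Pointwise Upper Confidence Bounds

Let $b=\{(z_\tau,s'_\tau)\}$ be a block of transitions, and let $v:\mathcal Z\to(0,1]$ be a variance proxy. The *width* at $z$ is

$$
\sigma_b(z;v)=\sup\Big\{f(z):\ f\in\mathcal F,\ \sum_{\tau\in b}f(z_\tau)^2/v(z_\tau)\le1\Big\}.
$$

By Lemma B.1 there are weights $w_\tau$, depending only on $z$, $v$ and the points $z_\tau$, such that

$$
\sup_{f\in\mathcal F}\Big|f(z)-\sum_\tau w_\tau f(z_\tau)\Big|+\Big(\sum_\tau w_\tau^2v(z_\tau)\Big)^{1/2}\le\sigma_b(z;v).\tag{2}
$$

Put $\hat{\mathbb P}_b(z;v)y=\sum_\tau w_\tau y(s'_\tau)$.

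Fix a large absolute constant $c_0$. Let $\gamma=c_0\iota$, let $L$ be the least odd integer above $c_0H\iota^2$, and let $N=\lfloor K/(H(I+2)L)\rfloor$. Split the data into disjoint blocks of $N$ trajectories, with $L$ blocks for each step $h$ and each *stage* $j\in\{0,\dots,I+1\}$. A block of step $h$ keeps only its observations at step $h$. With $b$ ranging over the blocks of stage $j$ of the current step, set

$$
\mathsf U_j(z;v,y)=\operatorname{median}_b\big[\hat{\mathbb P}_b(z;v)y+\gamma\,\sigma_b(z;v)\big].
$$

### 4.2 Loss-Indexed Pessimistic Value Iteration

Let $(T_x\ell)(x')=\ell(\min\{x+x',R\})$. Let $\bar\ell$ be $\ell$ with each value rounded up to a power of two.

**Algorithm 1 (LIPVI).**

1. If $r_h$ is known, let $\underline r_h=r_h$. Otherwise let $\underline r_h(z)$ be the positive part of $\inf Rf(z)$, taken over the $f\in\mathcal F$ that equal $r_h/R$ on stage $0$ of step $h$. Round $\underline r_h$ down to $\mathbb G$ to get $\hat r_h$.
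2. Set $\hat V_{H+1}(s,\ell)=\ell(0)$. For $h=H,\dots,1$, run Lines 3–7.
3. For $\ell\in\mathcal L$ and $1\le i\le I$, define
$$y_{\ell,i}(s)=\{2^i\hat V_{h+1}(s,\ell)-1\}_{[0,1]},\qquad E_{\ell,i}=\{s:\hat V_{h+1}(s,\bar\ell)>2^{-i}\}.$$
4. Let $E,E'$ range over these events, and set $v^0_E\equiv1$. For $j=1,\dots,I$, set
$$v^j_E(z)=\Big\{\min_{E'\supseteq E}\mathsf U_j\big(z;v^{j-1}_{E'},\mathbf 1_{E'}\big)\Big\}_{[2^{-I},1]}.$$
5. Set $\tilde W_h(z,\ell)=\big\{2^{-I}+\sum_{i=1}^I2^{-i}\,\mathsf U_{I+1}(z;v^I_{E_{\ell,i}},y_{\ell,i})\big\}_{[2^{-I},1]}$.
6. Set $\hat W_h(z,\ell)=\inf\{\lambda\tilde W_h(z,\ell'):\ \ell'\in\mathcal L,\ \lambda\ge1,\ \ell\le\lambda\ell'\}$.
7. Set $\hat V_h(s,\ell)=\min_a\hat W_h\big((s,a),T_{\hat r_h(s,a)}\ell\big)$.
8. Let $\hat\pi_\ell$ be the policy that at step $h$ plays a minimizer of Line 7 for $(s_h,T_{c_h}\ell)$, where $c_h=\sum_{t<h}\hat r_t(z_t)$. Set $J(\ell)=\hat V_1(s_1,\ell)+1/K$.
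9. Let $\mathrm{Cert}(\ell)=\inf\{\rho(Q):Q\text{ a law on }\mathbb G,\ \mathbb E_Q\ell\le J(\ell)\}$, with value $\rho(0)$ if no such law exists. Choose $\hat\ell$ within $R/K$ of maximizing $\mathrm{Cert}$, and output $\hat\pi=\hat\pi_{\hat\ell}$.

Line 3 cuts the value function into dyadic slices:

$$
\hat V_{h+1}(\cdot,\ell)=2^{-I}+\sum_{i=1}^I2^{-i}y_{\ell,i}.\tag{3}
$$

Line 4 learns how rarely each slice is nonzero. Line 5 uses this as a variance bound. Line 6 makes the estimates vary regularly with $\ell$. The risk measure appears only in Line 9.

## 5 Main Results

**Suboptimality Bound for Algorithm 1.**

**Theorem 5.1.** Under Assumptions 2.1–2.3, with probability at least $1-\delta$,

$$
\mathrm{SubOpt}(\hat\pi)\le CH^2\iota^6\,\omega_\rho(K/C^*;D).
$$

On the same event, $\rho(X^{\hat\pi})\ge\mathrm{Cert}(\hat\ell)$.

**Lower Bound.**

**Theorem 5.2.** Let $\rho$ satisfy Assumption 2.1. Suppose that $H\ge3$, $\mathcal S$ is infinite, $\{0,1,2\}\subseteq\mathcal A$, $\underline D(1)\ge1$ and $C^*\ge2$. For every algorithm there is an instance satisfying Assumptions 2.2–2.3, with known rewards and an optimal $\pi^*$, on which

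$$
\mathrm{SubOpt}(\hat\pi)\ge\frac{c}{\log K}\,\omega_\rho(K/C^*;\underline D)
$$

with probability at least $1/6$. The logarithm can be dropped if $\rho$ is convex under mixtures.

**Minimax Rates.**

**Corollary 5.3.** Let $\rho$ satisfy Assumption 2.1, and let $H\ge3$, $|\mathcal A|\ge3$ and $C^*\ge2$. Up to $H^2$ and logarithmic factors, the minimax suboptimality is $\omega_\rho(K/C^*;D_0)$ in each of the following cases.

1. Linear MDPs of dimension $d\ge3$ with $\|\phi\|\le1$ and $B=\sqrt d$, in the worst case over feature maps. Here $D_0\equiv d$.
2. MDPs on $[0,1]^{d_0}$ with a fixed number of actions, where $\mathcal F$ consists of the functions bounded by one whose Hölder norm of order $\kappa$ in the state is at most $2$. Here $D_0(\xi)=\xi^{-d_0/\kappa}$ on $(0,1]$.
3. A suitable class $\mathcal F$, for any prescribed integer-valued profile $D_0$.

The table evaluates the modulus for $D_0(\xi)=d\,\xi^{-p}$ on $(0,1]$. Each entry holds up to constants depending on $p$ and $\theta$, once the quantity in parentheses is below a small constant.

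| Risk measure | $\omega_\rho(n;D_0)$ |
|---|---|
| Mean | $R\,(d/n)^{1/(2+p)}$ |
| CVaR at level $\tau$ | $R\,(d\,\tau^{-(1+p)}/n)^{1/(2+p)}$ |
| Entropic, $\beta=-b$ and $bR\ge1$ | $b^{-1}(d\,e^{(1+p)bR}/n)^{1/(2+p)}$ |
| Spectral, $g(q)=q^\theta$ and $0<\theta\le1$ | $R\,(d/n)^{\min\{1/(2+p),\ \theta/(1+p)\}}$ |

For $\theta=1/2$, the last row agrees with the mean when $p=0$, and has a worse exponent whenever $p>0$. The rate of a risk measure in parametric models therefore does not determine its rate in richer ones.

**Comparison with Existing Results.** Take a linear MDP with $R=H$ and $\beta\le-1/H$. Under Assumption 2.3, the first bound of Zhang et al. (2024) is $\tilde O\big(Hd^{3/2}|\beta|^{-1}e^{|\beta|H}\sqrt{C^*/K}\big)$. Their refinements need uniform feature coverage and a minimum sample size. Theorem 5.1 gives

$$
\tilde O\Big(H^2\,\frac{e^{|\beta|H/2}}{|\beta|}\sqrt{\frac{dC^*}{K}}\Big).
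$$

The lower bounds in the table use laws on $\{0,R\}$. Their return can be paid over $H-2$ steps from two absorbing states, which gives a tabular MDP with rewards in $[0,1]$ and $R=H-2$. The exponent $|\beta|H/2$ is thus sharp in their reward model too, up to a factor $e^{|\beta|}$.

Their results retain other advantages. Their algorithms run in polynomial time and allow $\beta>0$, and their bounds use coverage of features, which can hold when $C^*$ is infinite.

## 6 Theoretical Analysis

We outline the arguments here. Appendix A proves Lemmas 3.1 and 3.2, and Appendices B–D prove the results of Section 5.

### 6.1 Proof Sketch of Theorem 5.1

The estimates must be valid for all of $\mathcal L$, and a union bound over a fine net would cost a power of $K$. Line 6 makes $\log\hat V$ Lipschitz in $\log\ell$. Monotone losses have entropy $\tilde O(1/x)$ at scale $x$, so chaining costs only logarithms.

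The comparator may also arrive at $z$ with any accumulated reward, and each value of it calls for different variance weights. We must bound the largest of the resulting widths. The events $E_{T_x\ell,i}$ are nested in $x$, and sorting the sample by this order turns the wide points into eluder sequences. The maximum over all accumulated rewards then obeys the same bound as a single one.

These two facts give the accuracy $\mathrm{Err}(P,\ell)$ with $k=\tilde O(H^2)$, and Lemma 3.2 finishes the proof.

### 6.2 Proof Sketch of Theorem 5.2

In each of $M$ states, one of two actions yields the return law $P$ and the other yields $Q$. Conditional expectations then vary by at most $\mathrm{TV}(P,Q)$, so the class permits $M=\underline D(\mathrm{TV}(P,Q))$. Each of these actions is observed about $n/M$ times, which is too few to distinguish $P$ from $Q$ when they are close.

## 7 Conclusion

We have identified the minimax rate of risk-averse offline RL, up to $H^2$ and logarithms, for every risk measure satisfying (R1)–(R3) and every convex symmetric class whose eluder and shattering dimensions are comparable. For other classes, such as Matérn balls, both bounds hold but need not meet. The result is statistical, since Algorithm 1 searches over all monotone losses. Efficient implementation, the exact power of $H$, risk-seeking criteria, and criteria that reward randomization are not settled here.

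# Appendix

## A Proofs of Lemmas 3.1 and 3.2

Write $\omega=\omega_\rho(n;D)$. By (R1) and (R2), $X\le Y+x$ implies $\rho(X)\le\rho(Y)+x$.

**Proof of Lemma 3.1.** Let $P_\vartheta=P\sin^2\vartheta+Q\cos^2\vartheta$ for $\vartheta\in[0,\pi/2]$. If $f,g$ are densities of $P,Q$, the Cauchy–Schwarz inequality gives

$$
\Big|\partial_\vartheta\sqrt{f\sin^2\vartheta+g\cos^2\vartheta}\Big|
=|\sqrt f-\sqrt g|\,\frac{(\sqrt f+\sqrt g)\sin\vartheta\cos\vartheta}{\sqrt{f\sin^2\vartheta+g\cos^2\vartheta}}\le|\sqrt f-\sqrt g|.
$$

Hence $\mathrm{Hel}(P_\vartheta,P_{\vartheta'})\le|\vartheta-\vartheta'|\,\mathrm{Hel}(P,Q)$. The same bound holds for $\mathrm{TV}$, because $\sin^2$ is 1-Lipschitz. Cut $[0,\pi/2]$ into at most $3\lambda$ intervals of length at most $1/\lambda$. Consecutive laws have $\mathrm{TV}\le\xi$ and $n\,\mathrm{Hel}^2\le D(\xi)$, so they are close. Summing the changes in $\rho$ proves the lemma. ∎

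The function $nx^2/(q+x)$ increases in $x$, while $D$ does not. Therefore

$$
k^2D(x/k)\le\frac{nx^2}{q+x}\ \text{ if }x>\mathsf e(q),\qquad k^2D(x/k)>\frac{nx^2}{q+x}\ \text{ if }x<\mathsf e(q).\tag{4}
$$

The function $\mathsf e$ is finite and nondecreasing, and

$$
\mathsf e(0)\ge k^2/K,\qquad \mathsf e(\lambda q)\le\sqrt\lambda\,\mathsf e(q)\quad(\lambda\ge1).\tag{5}
$$

The first bound uses $D\ge1$ and $n\le K$. The second holds because replacing $(q,x)$ by $(\lambda q,\sqrt\lambda x)$ does not decrease $x^2/(q+x)$.

**Lemma A.1.**

(a) $R\min\{1,\mathsf e(1)\}\le6k\omega$.

(b) Let $\eta=\lambda\,\mathsf e(q)$ with $\lambda\ge1$. If $\mathrm{TV}(P,Q)\le\eta$ and $\mathrm{Hel}^2(P,Q)\le4\eta^2/(q+\eta)$, then $\rho(P)-\rho(Q)\le12\lambda k\omega$.

*Proof.* For (a), take $x<\min\{1,\mathsf e(1)\}$, so that $k^2D(x/k)>nx^2/2$ by (4). Lemma 3.1 applies to the point masses $\delta_R,\delta_0$ with $\xi=x/k$ and multiplier $2k/x$. It gives $R\le6k\omega/x$.

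For (b), take $x=\mathsf e(q)/2$. By (4), $n\,\mathrm{Hel}^2\le16\lambda^2nx^2/(q+x)\le(4\lambda k)^2D(x/k)$. Apply Lemma 3.1 with $\xi=x/k$ and multiplier $4\lambda k$. ∎

**Proof of Lemma 3.2.** If $\mathsf e(1)>1/(12(I+1))$, then $R\le CIk\omega$ by Lemma A.1(a), and any $\ell$ works. Assume otherwise.

*Step 1: a slightly worse law.* Let $F$ be the distribution function of $P$. For $1\le i\le I$, let $P_i$ have distribution function $\min\{1,2^iF\}$, and put $\eta_i=6\,\mathsf e(2^{-i})$. Let $P_{I+1}=\delta_0$ and $\eta_{I+1}=\eta_I$. Define

$$
Q_j=P+\sum_{i\le j}\eta_i(P_i-P),\qquad Q=Q_{I+1}.
$$

Since $\sum_i\eta_i\le1/2$, each $Q_j$ is a mixture that gives $P$ weight at least $1/2$. Also $\mathrm{TV}(Q_{i-1},Q_i)\le\eta_i$.

For $i\le I$, the density $g=dP_i/dP$ is at most $2^i$, and $Q_{i-1}+Q_i\ge(1+\eta_ig)P$. Thus

$$
\mathrm{Hel}^2(Q_{i-1},Q_i)\le\int\frac{\eta_i^2(g-1)^2}{1+\eta_ig}\,dP\le\eta_i^2\Big(1+\frac1{2^{-i}+\eta_i}\Big)\le\frac{2\eta_i^2}{2^{-i}+\eta_i}.
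$$

For the last step, $\mathrm{Hel}^2\le2\eta_I\le4\eta_I^2/(2^{-I}+\eta_I)$, because $\eta_I\ge2^{-I}$. Lemma A.1(b) now gives

$$
\rho(Q)\ge\rho(P)-72(I+1)k\omega.\tag{6}
$$

Fix $x\in\mathbb G$ and let $q=F(x)$. Every term in the sum for $F_Q(x)-q$ is nonnegative. There are three cases.

- If $2^{-I}\le q\le1/2$, choose $i$ with $2^{-i}\le q\le2^{1-i}$. Its term is $\eta_i(1-q)\ge2\,\mathsf e(q)$ by (5).
- If $q<2^{-I}$, the term $I+1$ gives the same bound.
- If $q>1/2$, then $2\,\mathsf e(q)\le4\,\mathsf e(1)\,q$.

With $\eta=4\,\mathsf e(1)<1$, we obtain in all cases

$$
F(x)+2\,\mathsf e(F(x))\le(1+\eta)F_Q(x).\tag{7}
$$

*Step 2: separation.* For a law $Q'$ on $\mathbb G$, let $\Phi(Q')=(\mathbb E_{Q'}(t-X)_+)_{t\in\mathbb G\setminus\{0\}}$. On $\mathbb G$, a concave nondecreasing function is a constant minus a nonnegative combination of these hinges. By (R1), $\Phi(Q')\le\Phi(Q)$ therefore implies $\rho(Q')\ge\rho(Q)$.

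The set $\{\Phi(Q'):\rho(Q')<\rho(Q)\}$ is convex by (R3), and it misses the open orthant below $\Phi(Q)$. A separating hyperplane has a nonzero, nonnegative normal $(\lambda_t)$. (If the set is empty, take any such vector.) Let $\ell_0(x)=\sum_t\lambda_t(t-x)_+$, scaled so that $\ell_0(0)=1$. Then $\ell_0$ is convex and nonincreasing, $\ell_0(R)=0$, and

$$
\mathbb E_{Q'}\ell_0<\mathbb E_Q\ell_0\quad\Longrightarrow\quad\rho(Q')\ge\rho(Q).\tag{8}
$$

*Step 3: conclusion.* Take $\ell=\max\{\ell_0,2^{-I}\}$ and put $q(t)=P(\ell_0>t)$. For $t<1$, the set $\{\ell_0>t\}$ is a nonempty initial segment of $\mathbb G$. Using $\mathsf e(1)\le1$, then $2^{1-I}<\mathsf e(0)$, and then (7), we get

$$
\begin{aligned}
\mathbb E_P\ell+\mathrm{Err}(P,\ell)&\le2^{1-I}+\int_0^1[q(t)+\mathsf e(q(t))]\,dt\\
&<\int_0^1[q(t)+2\,\mathsf e(q(t))]\,dt\le(1+\eta)\,\mathbb E_Q\ell_0 .
\end{aligned}
$$

Let $Y\sim Q'$ satisfy the hypothesis of the lemma. Let $Y'$ be $(1-\eta)Y+\eta R$, rounded up to $\mathbb G$. Convexity and monotonicity give $\mathbb E\ell_0(Y')\le(1-\eta)\mathbb E\ell_0(Y)<\mathbb E_Q\ell_0$. By (8),

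$$
\rho(Y)\ge\rho(Y')-\eta R-R/m\ge\rho(Q)-5R\,\mathsf e(1).
$$

Now apply (6) and Lemma A.1(a). ∎

## B Proof of Theorem 5.1

For a large absolute constant $c'$, set

$$
G=HI^2L,\qquad\Lambda=c'\gamma HI^2,\qquad k=\Lambda\sqrt G=O(H^2\iota^5),\qquad\zeta=\frac1{32HK}.
$$

The definition of $N$ gives $C^*/(N+1)\le3G/n$. Write $\nu_h^*=\nu_h^{\pi^*}$ and $\hat X^\pi=\sum_h\hat r_h(z_h)$. Since $\hat r_h\le r_h$, we have $\hat X^\pi\le X^\pi$ and $\hat X^\pi\in\mathbb G$.

### B.1 Weights and Widths

**Lemma B.1.** Weights satisfying (2) exist.

*Proof.* Let $Af=(f(z_\tau)/\sqrt{v(z_\tau)})_\tau$, and define $\Psi(x)=\sup\{f(z):f\in\mathcal F,\ \|Af-x\|_2\le1\}$. This function is concave and finite near $0$, so it has a supergradient $g$ there. For $f\in\mathcal F$ and $\|u\|_2\le1$,

$$
f(z)\le\Psi(Af+u)\le\sigma_b(z;v)+\langle g,Af+u\rangle .
$$

Minimizing over $u$ gives $f(z)-\langle g,Af\rangle+\|g\|_2\le\sigma_b(z;v)$. Take $w_\tau=g_\tau/\sqrt{v(z_\tau)}$ and use $\mathcal F=-\mathcal F$. ∎

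**Lemma B.2.** If $f_1,\dots,f_M\in\mathcal F$ satisfy $f_i(z_i)>t$ and $\sum_{j<i}f_i(z_j)^2\le\bar v$, then $M\le(\bar v/t^2+1)D(t)$.

*Proof.* Process the points in order. Put $z_i$ in the first bucket on which the sum of $f_i^2$ is at most $t^2$. It skips at most $\bar v/t^2$ buckets, and every bucket is a $t$-eluder sequence. ∎

**Lemma B.3 (Nested weights).** Let $v_1\le\dots\le v_M$ be fixed functions from $\mathcal Z$ to $[2^{-I},1]$. Let $0<\alpha\le1$ and $\xi>0$. For a block $b$ of step $h$, put

$$
Z_b(z)=\max_{l\le M}\big(\sigma_b(z;v_l)-\alpha v_l(z)-\xi\big)_+ .
$$

Then $\mathbb E\int Z_b\,d\nu_h^*\le18\,G\,D(\xi)/(\alpha n)$.

*Proof.* Keep each $z_\tau$ independently with probability $(d\nu_h^*/d\nu_h^\mu)(z_\tau)/C^*$. Deleting points only increases widths. The number $N'$ of kept points is $\mathrm{Bin}(N,1/C^*)$, so $\mathbb E[1/(N'+1)]\le C^*/(N+1)$.

Given $N'$, the kept points and a test point from $\nu_h^*$ are i.i.d. By exchangeability, it suffices to prove the following. For any finite list of points, the values of $Z$ at each point, computed from the other points, sum to at most $3(I+1)D(\xi)/\alpha$.

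For the point $z_i$, let $l_i$ attain the maximum and let $\sigma_i\le1$ be the corresponding width. Group the points according to the $\bar v\in\{1,\frac12,\dots,2^{-I}\}$ for which $v_{l_i}(z_i)\in(\bar v/2,\bar v]$. Order each group by decreasing $l_i$. If $z_j$ precedes $z_i$ in a group, then

$$
v_{l_i}(z_j)\le v_{l_j}(z_j)\le\bar v .
$$

So if $\sigma_i>t$, some $f_i\in\mathcal F$ has $f_i(z_i)>t$ and $\sum f_i(z_j)^2\le\bar v$, where the sum is over the predecessors of $z_i$. By Lemma B.2, the group contributes at most

$$
\int_{\xi+\alpha\bar v/2}^{\infty}\#\{i:\sigma_i>t\}\,dt\le D(\xi)\Big(\frac2\alpha+1\Big).
$$

There are $I+1$ groups. ∎

### B.2 Validity for All Losses

Call $W:\mathcal L\to[2^{-I},1]$ *regular* if $W(\ell)\le\lambda W(\ell')$ whenever $\lambda\ge1$ and $\ell\le\lambda\ell'$. Regularity is preserved by shifts, minima and averages. Line 6 returns the largest regular minorant of $\tilde W_h(z,\cdot)$. Hence each $\hat V_h(s,\cdot)$ is regular, and so is $\ell\mapsto\mathbb P_h\hat V_{h+1}(\cdot,\ell)(z)$.

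Since $\ell\le\bar\ell\le2\ell$, regularity gives

$$
y_{\ell,i}\le\mathbf 1_{E_{\ell,i}}\le2^{i+2}\big(\hat V_{h+1}(\cdot,\ell)-2^{-i-2}\big)_+,\qquad|y_{\ell,i}-y_{\ell',i}|\le2\|\log_2\ell-\log_2\ell'\|_\infty .\tag{9}
$$

A *cell* is a pair $(\bar\ell,i)$. A monotone function is determined by the positions where it crosses each level, so there are at most $I(m+2)^I$ cells. The *labels* of a cell are $\mathbf 1_E$, where $E=E_{\bar\ell,i}$, and all $y_{\ell,i}$ for which $\ell$ rounds to $\bar\ell$.

A block of stage $j\ge1$ is *accurate* for $z$ and this cell if all its labels satisfy

$$
\big|\hat{\mathbb P}_b(z;v_E^{j-1})y-\mathbb P_hy(z)\big|\le\gamma\,\sigma_b(z;v_E^{j-1}).
$$

Call $z$ *bad at stage $j$* if, for some cell, more than $L/8$ blocks of that stage are inaccurate. Let $\mathcal B_h$ be the set of points that are bad at some stage of step $h$.

If $z$ is not bad at stage $j$, each median computed there is at least the corresponding conditional expectation. For $j\le I$, this gives $v_E^j(z)\ge\mathbb P_h(E\mid z)$ for all $E$.

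**Lemma B.4.** With probability at least $1-\delta/3$, we have $\nu_h^\pi(\mathcal B_h)\le\zeta$ for all $h$ and all policies $\pi$.

*Proof.* We proceed by induction over the stages, in the order in which the algorithm uses them. Condition on the earlier data. Suppose that the bad set of the previous stage of this step has $\nu_h^\mu$-measure at most $\zeta$. (For $j=1$, take this set to be empty.)

Fix $z$, a cell and a block. With probability at least $1-N\zeta\ge31/32$, all points of the block satisfy $v_E^{j-1}(z_\tau)\ge\mathbb P_h(E\mid z_\tau)$. Condition on such points. By (2), every label has bias at most $\sigma_b$, and $S=(\sum_\tau w_\tau^2\mathbf 1_E(s'_\tau))^{1/2}$ has mean at most $\sigma_b$.

With independent random signs $\varepsilon_\tau$, symmetrization gives

$$
\mathbb E\sup_y\Big|\sum_\tau w_\tau\big(y(s'_\tau)-\mathbb P_hy(z_\tau)\big)\Big|\le2\,\mathbb E\sup_y\Big|\sum_\tau\varepsilon_\tau w_\tau y(s'_\tau)\Big| .
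$$

Condition also on the $s'_\tau$. A single label contributes at most $S$ in expectation. By (9), the sums indexed by $\ell$ have sub-Gaussian increments for the metric $2S\|\log_2\ell-\log_2\ell'\|_\infty$, in which the cell has diameter at most $2S$. Rounding $\log_2\ell$ up to multiples of $2^{-t}$ gives a cover of radius $2^{1-t}S$ with at most $(m+2)^{I2^t}$ elements.

Dudley's inequality bounds the expected oscillation of a sub-Gaussian process by $C\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx$, where $\mathcal N$ is the covering number (van der Vaart and Wellner, 1996, Corollary 2.2.8). Here this is at most

$$
CS\sum_{t\ge0}2^{-t}\sqrt{I2^t\log(m+2)}\le C\iota S .
$$

So the expected worst error over the labels is at most $C\iota\sigma_b$. For large $c_0$, Markov's inequality shows that the block is inaccurate with probability at most $1/32+1/32$.

The blocks are independent. By Hoeffding's inequality, $z$ is bad at this stage with probability at most $I(m+2)^Ie^{-L/128}$. Let $\nu^{\rm u}_h$ be the law of $z_h$ under uniformly random actions. By Fubini's theorem, Markov's inequality and the choice of $L$, the bad set has $\nu_h^{\rm u}$-measure at most $\zeta|\mathcal A|^{-H}/(I+1)$, except with probability $\delta/(3H(I+1))$.

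Every policy, including $\mu$, satisfies $\nu_h^\pi\le|\mathcal A|^H\nu_h^{\rm u}$. This continues the induction and proves the lemma. ∎

For $z\notin\mathcal B_h$, identity (3) gives $\tilde W_h(z,\ell)\ge\mathbb P_h\hat V_{h+1}(\cdot,\ell)(z)$ for all $\ell$. The right side is regular, so the same bound holds for $\hat W_h$. On $\mathcal B_h$ it fails by at most one. Telescoping along a trajectory of $\hat\pi_\ell$ gives, on the event of Lemma B.4,

$$
\mathbb E\,\ell(\hat X^{\hat\pi_\ell})\le\hat V_1(s_1,\ell)+H\zeta\le J(\ell)\qquad\text{for all }\ell\in\mathcal L.\tag{10}
$$

### B.3 Accuracy for One Loss

**Lemma B.5.** Condition on the data of stage $0$ at all steps. Let $P$ be the law of $\hat X^{\pi^*}$, and fix $\ell\in\mathcal L$. Outside an event of probability $\delta/3$, the conclusion of Lemma B.4 implies $J(\ell)\le\mathbb E_P\ell+\mathrm{Err}(P,\ell)$.

*Proof.* Write $\mathrm{Err}=\mathrm{Err}(P,\ell)$.

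*Step 1: parameters.* For $1\le i\le I$, put

$$
q_i=2^i\,\mathbb E_P(\ell-2^{-i-2})_+,\qquad x_i=2\,\mathsf e(q_i),\qquad\xi_i=\frac{x_i}k,\qquad\alpha_i=\frac{x_i}{\Lambda(q_i+x_i)} .
$$

By (4), (5) and $k^2=\Lambda^2G$,

$$
\max\Big\{\alpha_iq_i,\ \xi_i,\ 2^{-I},\ \frac{G\,D(\xi_i)}{\alpha_in}\Big\}\le\frac{x_i}\Lambda .\tag{11}
$$

Let $q(t)=P(\ell>t)$. Then $q_i\le\sum_{j=1}^{i+2}2^{i-j}q(2^{-j})$. So for some $j\le i+2$ we have $q_i\le\lambda q(2^{-j})$, where $\lambda=4(I+2)2^{i-j}\ge1$. Monotonicity gives $2^{-j}\mathsf e(q(2^{-j}))\le\mathrm{Err}$. Hence $2^{-i}\mathsf e(q_i)\le4(I+2)\,\mathrm{Err}$ by (5), and

$$
\sum_i2^{-i}x_i\le CI^2\,\mathrm{Err}.\tag{12}
$$

*Step 2: one Bellman step.* Fix $h$ and $i$. By regularity, the events $E_{T_x\ell,i}$ for $x\in\mathbb G$ form a chain under inclusion. Line 4 makes $v_E^{j-1}$ monotone in $E$. So Lemma B.3 applies at each stage $j$, conditionally on the earlier data, with parameters $(\alpha_i,\xi_i)$.

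Call a block *typical* if $\int Z_b\,d\nu_h^*$ is at most 16 times the bound of that lemma. By the inequalities of Markov and Hoeffding, at least $7L/8$ blocks are typical for every $(h,i,j)$, except with probability $\delta/3$.

Let $Z^j=\frac8L\sum_{b\text{ typical}}Z_b$. At any $z$, at most $L/8$ typical blocks have $Z_b(z)>Z^j(z)$. Take $z\notin\mathcal B_h$ and a cell of the chain, with event $E$. At least $5L/8$ blocks are then accurate and satisfy $Z_b(z)\le Z^j(z)$. So each label $y$ of the cell obeys

$$
\mathsf U_j(z;v_E^{j-1},y)\le\mathbb P_hy(z)+2\gamma\big(\alpha_iv_E^{j-1}(z)+\xi_i+Z^j(z)\big).\tag{13}
$$

Taking $y=\mathbf 1_E$ and using $4\gamma\alpha_i\le1$, we get

$$
v_E^j(z)\le\tfrac12v_E^{j-1}(z)+2^{-I}+\mathbb P_h(E\mid z)+2\gamma\big(\xi_i+Z^j(z)\big).
$$

Iterating from $v_E^0=1$ gives

$$
\alpha_iv_E^I(z)+\xi_i+Z^{I+1}(z)\le2\alpha_i\mathbb P_h(E\mid z)+Y_{h,i}(z),
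$$

where $Y_{h,i}=3\cdot2^{-I}+2\xi_i+\sum_{j=1}^{I+1}2^{j-I-1}Z^j$. By (11), $\int Y_{h,i}\,d\nu_h^*\le Cx_i/\Lambda$.

Define $\psi(u)=16\gamma\sum_i\alpha_i(u-2^{-i-2})_+$. This function is convex, nondecreasing and $(1/H)$-Lipschitz. Apply (13) at stage $I+1$, and use (3) and (9). For all $z$ and all shifts $\ell'=T_x\ell$,

$$
\hat W_h(z,\ell')\le\mathbb P_h\big[\hat V_{h+1}(\cdot,\ell')+\psi(\hat V_{h+1}(\cdot,\ell'))\big](z)+2\gamma\sum_i2^{-i}Y_{h,i}(z)+\mathbf 1\{z\in\mathcal B_h\}.\tag{14}
$$

*Step 3: propagation.* Fix the data and run $\pi^*$. Let $M_h$ be the conditional expectation of $\ell(\hat X^{\pi^*})$ given the history up to $s_h$. Put

$$
\Delta_h=\mathbb E\big(\hat V_h(s_h,T_{c_h}\ell)-M_h\big)_+,\qquad\text{so that }\Delta_{H+1}=0 .
$$

Line 7 gives $\hat V_h(s_h,T_{c_h}\ell)\le\hat W_h(z_h,T_{c_{h+1}}\ell)$. Moreover, for all $u$ and $M$,

$$
u+\psi(u)\le M+\psi(M)+(1+1/H)(u-M)_+ .
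$$

By Jensen's inequality, $\mathbb E\psi(M_{h+1})\le\mathbb E_P\psi(\ell)=16\gamma\sum_i2^{-i}\alpha_iq_i$. Combining these facts with (14), (11) and (12) yields

$$
\Delta_h\le(1+1/H)\Delta_{h+1}+\frac{C\gamma I^2}\Lambda\,\mathrm{Err}+\zeta .
$$

Thus $J(\ell)-\mathbb E_P\ell\le\Delta_1+1/K\le C\,\mathrm{Err}/c'+2/K$. Since $\mathrm{Err}\ge\mathsf e(0)\ge k^2/K$, this is at most $\mathrm{Err}$ for large $c'$. ∎

### B.4 Rewards and Conclusion

If $\mathsf e(1)>1$, then $R\le6k\omega$ by Lemma A.1(a), and the suboptimality bound is trivial. So assume $\mathsf e(1)\le1$, which gives $R/K\le R\,\mathsf e(1)\le6k\omega$.

Suppose that $r_h$ is unknown, and let $\xi=2\,\mathsf e(0)/k$. For a block of stage $0$, let $O_b$ be the set of $z$ at which some $f\in\mathcal F$ that vanishes on the block exceeds $\xi$. In any list of points, those that lie in the set defined by the other points form a $\xi$-eluder sequence. The thinning and exchangeability argument of Lemma B.3, followed by (4), gives

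$$
\mathbb E\,\nu_h^*(O_b)\le\frac{3G\,D(\xi)}n\le\frac{6\,\mathsf e(0)}{\Lambda^2}\le\frac{\mathsf e(0)}{2H}.
$$

With probability at least $1-H2^{-L}\ge1-\delta/3$, every such step has a block with $\nu_h^*(O_b)\le\mathsf e(0)/H$.

If $f$ is feasible in Line 1, then $(r_h/R-f)/2$ lies in $\mathcal F$ and vanishes on that block. Hence $r_h-\hat r_h\le2R\xi+R/m$ outside $O_b$. For known rewards this holds everywhere. Summing over $h$, we find that $X^{\pi^*}$ differs from

$$
X'=\min\{X^{\pi^*},\ \hat X^{\pi^*}+2R\,\mathsf e(1)\}
$$

with probability at most $\mathsf e(0)$. Lemma A.1(b) with $q=0$ and $\lambda=1$ gives

$$
\rho(X^{\pi^*})\le\rho(X')+12k\omega\le\rho(P)+24k\omega .
$$

Let $\ell$ be the loss that Lemma 3.2 assigns to $P$. It depends on the data only through stage $0$, so Lemma B.5 applies. With probability at least $1-\delta$,

$$
\rho(X^{\hat\pi})\ge\rho(\hat X^{\hat\pi})\ge\mathrm{Cert}(\hat\ell)\ge\mathrm{Cert}(\ell)-R/K\ge\rho(P)-CIk\omega .
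$$

The second inequality follows from (10), whatever the value of $\mathsf e(1)$. The last follows from Lemmas B.5 and 3.2. Since $Ik=O(H^2\iota^6)$, the theorem follows. ∎

## C Proof of Theorem 5.2

Write $\omega=\omega_\rho(n;\underline D)$. Lemma 3.1 gives $\omega\le18\,\omega_\rho(36n;\underline D)$. Applied to $\delta_R,\delta_0$, it also gives $\omega\ge R/(3\sqrt{2K})$.

*Step 1: a hard pair.* Choose $P,Q$ with

$$
36n\,\mathrm{Hel}^2(P,Q)\le\underline D(\mathrm{TV}(P,Q)),\qquad\Delta:=\rho(P)-\rho(Q)\ge\omega/20 .\tag{15}
$$

We may take them finitely supported, because rounding to a fine grid increases neither distance and changes $\rho$ by at most the mesh.

Let $\varphi(\lambda)=\rho(\lambda P+(1-\lambda)Q)$. For $Y\sim Q$ and concave nondecreasing $u$,

$$
\lambda\,\mathbb E_Pu+(1-\lambda)\,\mathbb Eu(Y)\le\mathbb Eu(\lambda R+(1-\lambda)Y)\le\mathbb Eu(Y+\lambda R).
$$

So $\varphi(\lambda)\le\varphi(0)+\lambda R$. By (R3), $\bar\varphi(\lambda):=\max\{\varphi(0),\varphi(\lambda)\}$ is the maximum of $\varphi$ on $[0,\lambda]$.

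Let $\lambda_j=(3/4)^j$, and choose $j_0=O(\log K)$ with $\lambda_{j_0}R\le\Delta/2$. By telescoping, some $j<j_0$ satisfies

$$
\bar\varphi(\lambda_j)-\bar\varphi(\lambda_{j+1})\ge\Delta':=\Delta/(2j_0).
$$

In particular $\bar\varphi(\lambda_j)=\varphi(\lambda_j)$. Replace $P$ by $\lambda_jP+(1-\lambda_j)Q$. This preserves the first condition in (15). Now $\rho(P)\ge\rho(\lambda P+(1-\lambda)Q)$ for all $\lambda\in[0,1]$, with margin at least $\Delta'$ when $\lambda\le3/4$. If $\rho$ is convex under mixtures, the original pair already has this property with $\Delta'=\Delta/4$.

*Step 2: the instances.* Choose shattered states $x_1,\dots,x_M$ at resolution $\mathrm{TV}(P,Q)$, with $M\ge36n\,\mathrm{Hel}^2(P,Q)$. Identify the support points of $P$ and $Q$ with distinct states. For $\sigma\in\{0,1\}^M$, define an MDP as follows.

- Step 1 moves to a uniformly random $x_i$.
- Step 2 draws the next state from $g_\sigma(z)P+(1-g_\sigma(z))Q$.
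- Step 3 pays the number attached to the current state.

All other rewards are zero, and all later transitions go to a fixed state.

We have $\mathbb P_2y=\mathbb E_Qy+(\mathbb E_Py-\mathbb E_Qy)g_\sigma$, which lies in $\mathcal F$ because $|\mathbb E_Py-\mathbb E_Qy|\le\mathrm{TV}(P,Q)$. At other steps $\mathbb P_hy$ is a constant in $[0,1]$, which also lies in $\mathcal F$.

The return law of any policy is $\lambda P+(1-\lambda)Q$, where $\lambda=M^{-1}\sum_i\Pr(a_2=\sigma_i\mid s_2=x_i)$. So the policy $\pi^*$ that plays $\sigma_i$ at $x_i$ in step 2 is optimal. At step 2, let $\mu$ play each of the actions $0$ and $1$ with probability $1/C^*$, and action $2$ otherwise. Let both policies play $0$ at all other steps. Then Assumption 2.3 holds.

*Step 3: testing.* We use Assouad's argument. Flipping $\sigma_i$ changes the law of the dataset by squared Hellinger distance at most

$$
K\cdot\frac2{MC^*}\,\mathrm{Hel}^2(P,Q)\le\frac1{18},
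$$

and hence by total variation at most $1/4$. For uniformly random $\sigma$, the output policy therefore has $\mathbb E\lambda\le5/8$. Markov's inequality gives $\Pr(\lambda\le3/4)\ge1/6$. So for some $\sigma$, the suboptimality is at least $\Delta'$ with probability at least $1/6$. ∎

## D Proof of Corollary 5.3 and the Examples

Suppose two profiles satisfy $D_1(\xi)\le\lambda^2D_2(\xi/\lambda)$ on $[1/(2K),1]$, with $\lambda\ge1$. Then $\omega_\rho(n;D_1)\le3\lambda\,\omega_\rho(n;D_2)$. Indeed, pairs with $\mathrm{TV}\le1/(2K)$ are close for every profile, and Lemma 3.1 handles the others. It remains to compare $D$ and $\underline D$ with $D_0$.

**Linear and kernel classes.** Take a $t$-eluder sequence of length $M$ with $t\ge\xi$. Put $\phi_i=\phi(z_i)$ and $\Sigma_i=(\xi/B)^2\,\mathrm{Id}+\sum_{j<i}\phi_j\phi_j^\top$. The Cauchy–Schwarz inequality gives $t<\sqrt2\,t\,\|\phi_i\|_{\Sigma_i^{-1}}$. Hence

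$$
(3/2)^M\le\det\Big(\mathrm{Id}+(B/\xi)^2\sum_i\phi_i\phi_i^\top\Big).
$$

This standard inequality bounds $D$ by the information gain of any kernel. In dimension $d$ it gives $D(\xi)=O(d\log(2+B/\xi))$.

For the lower bound, give each pair $(x_i,0)$ and $(x_i,1)$ its own coordinate vector, and give all other pairs one common further coordinate vector. Then $\underline D\ge\lfloor(d-1)/2\rfloor$.

**Hölder classes.** Constants here depend on $d_0$, $\kappa$ and $|\mathcal A|$. Disjoint smooth bumps of width of order $\xi^{1/\kappa}$ give $\underline D(\xi)\ge c\,\xi^{-d_0/\kappa}$. Functions of the action alone give $\underline D\ge1$.

For the upper bound, let $T=\lceil C\log(2/\xi)\rceil\ge4$. Cut the state space into $O((\sqrt T/\xi)^{d_0/\kappa})$ cubes, on each of which every $f(\cdot,a)$ is within $\xi/\sqrt T$ of its Taylor polynomial. Suppose a $t$-eluder sequence with $t\ge\xi$ had $T$ points with the same cube and action. On these points the Taylor polynomials would satisfy $g_i(z_i)>t/2$ and $\sum_{j<i}g_i(z_j)^2\le4t^2$. Lemma B.2 and the linear bound rule this out for large $C$. Thus $D(\xi)=\tilde O(\xi^{-d_0/\kappa})$.

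**Prescribed profiles.** Let $\xi_i=\sup\{\xi\le1:D_0(\xi)\ge i\}$, with value $0$ if the set is empty. Let $\mathcal F$ consist of the $f$ bounded by one for which there is a constant $b$ such that $|f(x_i,a)-b|\le\xi_i$ for $a\in\{0,1\}$, and $f=b$ elsewhere. Then $\underline D\ge D_0$ on $(0,1]$.

A $t$-eluder sequence never repeats a pair, and at most $2D_0(t/10)$ pairs have tolerance above $t/10$. If $f>t$ at one of the remaining pairs, then $f>0.8t$ at all of them, so at most two of them occur. Hence $D(\xi)\le2D_0(\xi/10)+2$. ∎

**Spectral measures.** If $P,Q$ are close, then so are the Bernoulli laws with parameters $F_P(x)$ and $F_Q(x)$, since both distances contract. So the modulus is $R$ times the supremum of $g(y)-g(y-x)$ over close Bernoulli pairs with parameters $y-x$ and $y$.

Such a pair has $\mathrm{Hel}^2\ge x^2/(4y)$, and $\mathrm{Hel}^2\le2x^2/y$ if $y\le1/2$. The largest feasible $x$ is therefore at most of order $\min\{y,(yd/n)^{1/(2+p)}\}$, and this order is attained when $y\le1/2$.

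For CVaR, $g(y)=\min\{y/\tau,1\}$. We may restrict to $y\le\tau$, and $y=\tau/2$ attains the stated order. The mean is the case $\tau=1$.

For $g(y)=y^\theta$, the increment is of order $xy^{\theta-1}$. This is a piecewise power of $y$, so it is largest at $y\asymp1$ or at $y\asymp(d/n)^{1/(1+p)}$. These two choices give the two exponents in the table.

**Entropic measure.** Let $M=e^{bR}$ and $u=\mathbb E_Pe^{-bX}\ge1/M$. If $\rho(P)-\rho(Q)=\epsilon>0$, then $u'=\mathbb E_Qe^{-bX}=e^{b\epsilon}u$. Since $0\le e^{-bX}\le1$,

$$
\mathrm{TV}(P,Q)\ge u'-u\ge\frac{b\epsilon}M,\qquad\mathrm{Hel}(P,Q)\ge\sqrt{u'}-\sqrt u\ge\frac{b\epsilon}{2\sqrt M}.
$$

Closeness thus forces $(b\epsilon)^{2+p}\le4dM^{1+p}/n$.

Conversely, let $b\epsilon\le1/8$. Take laws on $\{0,R\}$ with $P(0)=1/M$ and $Q(0)=(1+8b\epsilon)/M$. Then $u'/u\ge1+2b\epsilon\ge e^{b\epsilon}$, so $\rho(P)-\rho(Q)\ge\epsilon$. Also $\mathrm{TV}=8b\epsilon/M$ and $\mathrm{Hel}^2\le128b^2\epsilon^2/M$. The pair is therefore close whenever $(b\epsilon)^{2+p}\le dM^{1+p}/(128\cdot8^p\,n)$. ∎
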